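# Temporal Convolutional Nets of Polylogarithmic Size for Stable Recurrent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable recurrent system with memory length $m$ can be approximated by a temporal convolutional net (TCN), but the known constructions have size at least linear in $m$. We prove that, in every fixed state dimension, the linear factor can be replaced by a polylogarithmic one. If the transition map is nonexpansive in a quadratic norm, as it is under the Demidovich criterion, then a dilated ReLU TCN attains error $\varepsilon$ with size $\mathrm{polylog}(m/\varepsilon)$ times that of a net for a single transition. No smoothness or contraction margin is required. The guarantee holds for all time if the net receives a periodic clock, and otherwise up to any horizon $T$ at an additive cost $O(\log m\log T)$. The proof gives a deterministic algorithm that evaluates any sequence of nonexpansive maps in fixed dimension with polylogarithmic depth and nearly linear work. We also show that exponential incremental stability alone does not allow such a black-box simulation, even in the plane.

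## 1 Introduction

Convolutional sequence models are attractive because they process all time steps in parallel, and because dilation lets them see $m$ steps into the past with about $\log m$ layers (van den Oord et al., 2016; Bai et al., 2018). For linear systems, this is enough to replace recurrence at little cost. If $\mathsf R$ is the right shift, the identity
$$\sum_{i<2^L}A^i\mathsf R^i=\prod_{j<L}\big(I+A^{2^j}\mathsf R^{2^j}\big)$$
reproduces $2^L$ steps of a linear recurrence with $L$ dilated layers. Jiang et al. (2021) develop an approximation theory for linear targets.

The results for nonlinear systems are much weaker. Miller and Hardt (2019) showed that a contractive recurrent model can be truncated to its last $m$ inputs, which gives a feedforward net with $m$ copies of the transition map. Hanson and Raginsky (2019) extended the truncation argument to incrementally stable systems, including those satisfying the Demidovich criterion. Their approximation theorem covers all continuous maps with approximately finite memory, but gives depth exponential in $m$. Neither result says whether a small convolutional net can replace a nonlinear recurrence with long memory.

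The same obstacle appears in parallel-in-time computation. Newton-type methods reduce a nonlinear recurrence to a sequence of linear ones (Danieli et al., 2023; Lim et al., 2024). Their guarantees require differentiability and deteriorate as the contraction margin vanishes (Gonzalez et al., 2025; Lu et al., 2026). An older method tabulates the transition map of each time block on a grid and interpolates (Nievergelt, 1964). Composing the tables by a parallel scan (Blelloch, 1990) gives polylogarithmic depth, as do circuit simulations of recurrent nets with logarithmic precision (Merrill et al., 2026). However, the interpolation errors add up, so the direct error bound requires $(m/\varepsilon)^n$ grid points in dimension $n$.

We show that tables of polylogarithmic size suffice if their grids are adapted to trajectories that have already been computed. Section 2 gives the definitions. Section 3 states the approximation theorem and reduces it to a theorem on parallel evaluation, which is proved in Section 4. Section 5 compares the resulting architectures and shows why incremental stability is not enough. Omitted proofs are in the Appendix.

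## 2 Recurrent systems and dilated convolutional nets

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad (\mathsf Fu)_t=g(x_t),\qquad x_0=0,\tag{1}$$
with state in $\mathbb R^n$ and $f(0,0)=0$. Inputs satisfy $|u_t|\le R$, and $u_t=0$ for $t<0$.

Let $\mathsf W_{t,m}u$ agree with $u$ on $[t-m,t]$ and vanish elsewhere. Following Sandberg (1991) and Hanson and Raginsky (2019), let $m^*_{\mathsf F}(\varepsilon)$ be the least $m$ such that
$$|(\mathsf Fu)_t-(\mathsf F\mathsf W_{t,m}u)_t|\le\varepsilon\qquad\text{for all inputs }u\text{ and all }t.$$
The map $\mathsf F$ has *approximately finite memory* if this number is finite for every $\varepsilon>0$.

**Definition 2.1.** A *dilated ReLU TCN* is a composition of layers
$$z'_t=\mathrm{ReLU}(A_0z_t+A_1z_{t-\Delta}+b),$$
followed by an affine map. Each layer has its own weights and lag $\Delta\ge1$, and reads $z_t$ as $0$ for $t<0$. The TCN is *clocked* if its input also includes the binary digits of $t$ modulo a fixed power of two.

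The *size* of a net is its number of units plus its number of nonzero weights. A *window net* with context length $m$ is a feedforward ReLU net applied to $(u_{t-m},\dots,u_t)$; this is the form of TCN used by Hanson and Raginsky. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. Logarithms are binary, and implied constants are absolute.

## 3 The approximation theorem

**Assumption 3.1.** For some norm $\|x\|_P=\sqrt{x^\top Px}$ with $P\succ0$, and some $B,L_g>0$,
$$\|f(x,u)-f(x',u)\|_P\le\|x-x'\|_P,\qquad \|f(0,u)\|_P\le B,\qquad |g(x)-g(x')|\le L_g\|x-x'\|_P$$
for all $x,x'\in\mathbb R^n$ and $|u|\le R$.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Suppose Assumption 3.1 holds, let $m\ge\max\{2,m^*_{\mathsf F}(\varepsilon/4)\}$ be an integer, and put $Q=2+n+m+BL_g/\varepsilon$. Let $\hat f,\hat g$ be ReLU nets of size at most $s$ such that*
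$$\|\hat f-f\|_P\le BQ^{-C},\qquad |\hat g-g|\le\varepsilon/4\qquad\text{for }\|x\|_P\le BQ^C,\ |u|\le R.$$
*Set*
$$Z=s\,(n\log Q)^{Cn^3}.$$
*Then $\mathsf F$ is approximated within $\varepsilon$, uniformly over inputs,*

1. *for all $t$, by a clocked dilated ReLU TCN of size at most $Z$;*
2. *for all $t<T$, by an unclocked dilated ReLU TCN of size at most $Z+C\log m\log T$;*
3. *for all $t$, by a window net with context length $m$, depth at most $Z$, and width at most $mZ$.*

**Remark 3.3.** The net $\hat f$ enters as a black box. The rest of the construction does not depend on $f$, except through $P$ and the stated constants.

The Demidovich criterion on $\mathbb R^n$ implies that $f$ is a contraction in some norm $\|\cdot\|_P$ (Hanson and Raginsky, 2019, Section 4.2). Write the contraction factor as $1-1/\tau$. All states then have norm at most $B\tau$, so truncation to $m$ inputs changes the output by at most $L_gB\tau e^{-m/\tau}$. This gives the following.

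**Corollary 3.4.** *If $f$ is also a $(1-1/\tau)$-contraction in $\|\cdot\|_P$, then $m$ can be chosen so that*
$$Z\le s\,\big(n\log(2+n+\tau+BL_g/\varepsilon)\big)^{O(n^3)}.$$

For a recurrent net $f(x,u)=\mathrm{ReLU}(Ax+bu)$ with $\|A\|\le1-1/\tau$ and a linear readout, $s=O(n^2)$. For fixed $n$, $B$ and $L_g$, the whole TCN therefore has size $\mathrm{polylog}(\tau/\varepsilon)$.

### 3.1 Reduction to parallel evaluation

An *array program* is a fixed list of instructions, executed in lockstep by processors $t=0,\dots,N-1$, where $N=2^L$. Each processor has its own real registers. An instruction does one of the following:

- loads a constant or a binary digit of $t$;
- applies $+$, $-$, $\times$, $\max$, or $x\mapsto1/\max(x,\kappa)$ for a constant $\kappa>0$;
- copies a register from the processor whose index differs from $t$ in a specified digit;
- queries an oracle for a map $f_t$.

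There are no branches. The program has *complexity* $S$ if it has at most $S$ instructions, and all register values and all numbers $1/\kappa$ are bounded in absolute value by $2^S$.

An oracle is *$\sigma$-accurate* if every answer lies in $\mathbb B$, and every answer to a query with $\|x\|\le2$ is within $\sigma/8$ of $f_t(x)$. Repeated queries may receive different answers.

**Theorem 3.5.** *For every $n$, $N=2^L$ and $\sigma\in(0,1]$, there is an array program of complexity $(n\log(4N/\sigma))^{O(n^3)}$ with the following property. Let $f_0,\dots,f_{N-1}:\mathbb R^n\to\mathbb B$ be nonexpansive, let $x_0\in\mathbb B$ be given to all processors, and put $x_{t+1}=f_t(x_t)$. With any $\sigma$-accurate oracle, processor $t$ computes $x_{t+1}$ to within $2\sqrt{\sigma N}$.*

The next proposition converts this program into a causal net. Let $\mathbb K=[-n^{-1/2},n^{-1/2}]^n\subset\mathbb B$.

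**Proposition 3.6.** *Let $f(\cdot,u):\mathbb R^n\to\mathbb K$ be nonexpansive for $|u|\le R$, with $f(0,0)=0$. Suppose a ReLU net of size $s$ with values in $\mathbb K$ is within $\sigma/16$ of $f$ for $\|x\|\le3$, $|u|\le R$. Put $Z'=s(n\log(4m/\sigma))^{O(n^3)}$.*

*Then there is a clocked dilated TCN of size $Z'$ whose output at each time $t$ lies in $\mathbb K$ and is within $O(m\sqrt\sigma)$ of the state reached from $0$ at time $t-m'$, for some $m'=m'(t)\in[m,12m]$. A window net with context length $m$, depth $Z'$ and width $mZ'$ does the same with $m'=m$.*

*Proof of Theorem 3.2.* Use the coordinates $P^{1/2}x/(12\sqrt n\,mB)$. Each step increases the original $P$-norm by at most $B$, so a trajectory started at $0$ stays in $\mathbb K$ for $12m$ steps. Compose $f$ and $\hat f$ with coordinatewise clipping to $\mathbb K$. Clipping is nonexpansive and leaves these trajectories unchanged.

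In the new coordinates, $g$ has Lipschitz constant at most $\varepsilon Q^{O(1)}$. Apply Proposition 3.6 with $\sigma=Q^{-C'}$, where the constant $C'$ is large enough that the state error changes $g$ by at most $\varepsilon/4$. The hypothesis on $\hat f$ holds when $C$ is large enough. Applying $\hat g$ adds an error of at most $\varepsilon/4$. Finally, $\mathsf W_{t,m}\mathsf W_{t,m'}=\mathsf W_{t,m}$, so
$$|(\mathsf Fu)_t-(\mathsf F\mathsf W_{t,m'}u)_t|\le\varepsilon/2.$$
This proves parts 1 and 3.

For part 2 we generate the $O(\log m)$ clock digits used in Proposition 3.6. A bias produces the sequence $\mathbf 1_{\{t\ge0\}}$, and a difference of two shifts of it gives the indicator of $[2^j,2^{j+1})$. Applying $I+\mathsf R^{2^i}$ for each $j<i<\lceil\log T\rceil$ gives digit $j$ of $t$ for all $t<T$. The total cost is $O(\log m\,(\log m+\log T))$. ∎

## 4 Parallel evaluation of nonexpansive systems

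We now prove Theorem 3.5. The plan is to charge interpolation errors to the squared distance that trajectories lose as they approach one another. Given a few reference trajectories, interpolation along their affine hull costs only a small fraction of this loss. The difficult case is a trajectory that stays away from the hull while losing very little distance. Such a trajectory can be added to the references, and this raises the dimension of the hull. The additions can therefore be nested at most $n$ deep.

### 4.1 Relaxed paths and dissipation

Let
$$\Gamma_t=\{(x,x'):\|x\|\le2,\ x'\in\mathbb B,\ \|x'-f_t(x)\|\le\sigma/8\}.$$
Any two pairs $(x,x'),(w,w')\in\Gamma_t$ satisfy $\|x'-w'\|\le\min\{2,\|x-w\|+\sigma/4\}$, and hence
$$\sigma+\|x-w\|^2-\|x'-w'\|^2\ge0.\tag{2}$$

**Definition 4.1.** A *relaxed path* $y$ on $J=[t_0,t_1]$ consists of points $y_t$, $t\in J$, and finitely supported probability laws on $\Gamma_t$, $t_0\le t<t_1$, such that the law at time $t$ has mean $(y_t,y_{t+1})$.

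Mixtures of relaxed paths are relaxed paths, as are concatenations with matching endpoints. Write $|J|=t_1-t_0$.

Define the *dissipation* $d_J(y,z)$ by drawing independent pairs from the laws of $y$ and $z$ at time $t$, taking the expectation of the left side of (2), and summing over $t_0\le t<t_1$. It is nonnegative, symmetric, additive over intervals, and affine in each argument. With $\omega_t(y)=\mathbb E(\|x\|^2-\|x'\|^2)$, expansion of the squares gives
$$d_J(y,z)=\sum_{t=t_0}^{t_1-1}\big(\sigma+\omega_t(y)+\omega_t(z)\big)-2\langle y_{t_0},z_{t_0}\rangle+2\langle y_{t_1},z_{t_1}\rangle.\tag{3}$$
Thus processor $t$ needs to store only $y_t$, $y_{t+1}$ and $\omega_t(y)$.

Extend $d=d_J$ bilinearly to formal linear combinations of relaxed paths. If the coefficients of a combination $e$ sum to zero, then (3) gives
$$\|e_{t_1}\|^2-\|e_{t_0}\|^2=\tfrac12d(e,e).\tag{4}$$
In particular,
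$$\|y_{t_1}-z_{t_1}\|^2+d(y,z)=\|y_{t_0}-z_{t_0}\|^2+\tfrac12d(y,y)+\tfrac12d(z,z).\tag{5}$$
For a mixture $y=\mathbb Ey'$, bilinearity gives
$$d(y,y)=\mathbb E\,d(y',y')-\mathbb E\,d(y'-y,y'-y).\tag{6}$$

The true trajectory $x$ is a relaxed path with $d(x,x)=\sigma|J|$. By (5), it suffices to construct a relaxed path $y$ from $x_0$ with small $d(y,y)$.

This convexification has classical precedents. It uses the variance computation behind the extension theorem of Kirszbraun (1934), and $d(y,y)$ plays the role of the gap in the variational principles of Brezis and Ekeland (1976) and Fitzpatrick (1988). The new ingredient is the procedure that reduces the gap.

### 4.2 Frames and interpolation

Fix the parameters
$$\theta=\frac1{10(n+1)(L+1)},\qquad \eta=\frac{\theta^2}{1000},\qquad \delta_k=\eta^{k+2},\qquad \gamma=\eta^{n+2},\qquad \xi=\gamma\sigma.$$
For $0\le j\le L$ and $0\le k\le n$, put $c_{j,k}=1+10\theta\big((n+1)(j+1)-k\big)$. Whenever the indices are in range,
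$$1+10\theta\le c_{j,k}\le2,\qquad c_{j-1,l}\le c_{j,k}-10\theta,\qquad c_{j,k+1}=c_{j,k}-10\theta.$$

A *frame of rank* $k\le n$ on $J$ is a tuple $V=(v^0,\dots,v^k)$ of relaxed paths. Write $V_l=(v^0,\dots,v^l)$. The *height* $h_{V,t}(a)$ is the distance from $a$ to the affine hull of $v^0_t,\dots,v^k_t$. The *budget* of a relaxed path $y$ is
$$\Lambda_{V,J}(y)=\sigma|J|+\sum_{l=0}^k\Big[\eta\,d(v^l,v^l)+\eta^{l+1}\Big(d(y,v^l)+\sum_{i<l}d(v^i,v^l)\Big)\Big].$$
It is affine in $y$ and additive over intervals, and it does not decrease when the frame is extended. Moreover,
$$d(y,v^l),\ d(v^i,v^l)\le\Lambda_{V,J}(y)/\eta^{k+1},\qquad d(v^l,v^l)\le\Lambda_{V,J}(y)/\eta.\tag{7}$$

We use the scalar grid $\pm\sigma n^{-1/2}((1+\gamma)^i-1)$, $i\ge0$, stopped at the first nodes beyond $\pm4$. For $\|p\|\le4$, round each coordinate independently and without bias to one of its two neighboring nodes. The result $p'$ satisfies
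$$\mathbb Ep'=p,\qquad\|p'-p\|\le\gamma\|p\|+\xi.\tag{8}$$
All expectations below are computed as finite weighted sums, so the algorithm is deterministic.

The following two procedures take a frame $V$ of rank $k$, a dyadic block $J=[t_0,t_1]$ of length $2^j$, and a point $a$. Each returns a relaxed path on $J$ that starts at $a$.

**Lookup$(V,J,a)$.** Let $M$ have columns $v^l_{t_0}-v^k_{t_0}$ for $l<k$. Put
$$\Pi=MM^\top(MM^\top+\xi^2I)^{-1},\qquad p=a-v^k_{t_0},\qquad q=p-\Pi p,$$
with $\Pi=0$ if $k=0$. Round $p,q$ to $p',q'$, and set $a'=v^k_{t_0}+\Pi p'+q'$, so that $\mathbb Ea'=a$. Return the mixture $\mathbb E\,\mathrm{Entry}(V,J,a')$.

**Entry$(V,J,a)$.** If $j=0$, query the oracle at $a$ and return the point mass on the resulting pair. Otherwise, split $J$ into halves $J',J''$ at its midpoint $t_*$, and do the following.

1. Compute $y=\mathrm{Lookup}(V,J',a)$.
2. For each $l=0,\dots,k$, form a candidate $z^l$ by concatenating $y$ with $\mathrm{Lookup}(V_l,J'',y_{t_*})$.
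3. If $k<n$, form one more candidate, $\mathrm{Entry}((V,z^k),J,a)$.
4. Give each candidate $z$ the score $d_J(z,z)-(c_{j,k}-2\theta)\Lambda_{V,J}(z)$. Return the mixture of the candidates with weights proportional to $(\xi+\text{least score}-\text{score})_+$.

The recursion terminates because, between successive calls to Entry, the block shrinks or the rank increases.

All calls arising from a starting point in $\mathbb B$ are well defined. Indeed, each lookup on a right half starts in $\mathbb B$, and each rounding moves the starting point by at most $10\gamma\le\theta$. At most $L+1$ roundings occur in succession, so all starting points have norm at most $2$, and $\|p\|,\|q\|\le4$.

### 4.3 The error estimate

Call $V$ *regular* on $J$, with radii $r_1\ge\dots\ge r_k\ge\sigma$, if for all $t\in J$ and $1\le l\le k$,
$$\Big\|\sum_{i\le l}\beta_iv^i_t\Big\|\ge r_l\|\beta\|_1\quad\text{whenever }\sum_{i\le l}\beta_i=0,\qquad\text{and}\qquad h_{V_{l-1},t}(v^l_t)\le5r_l.\tag{9}$$
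Regularity passes to prefixes of $V$ and to subintervals. A point $a$ has *margin* $i$ if
$$\|a-v^l_{t_0}\|\le(1-i\theta)r_l\qquad\text{for }1\le l\le k.$$
Both conditions are vacuous when $k=0$.

**Proposition 4.2.** *Let $V$ be a regular frame of rank $k$ on a block $J$ of length $2^j$. Write $h=h_{V,t_0}(a)$, $c=c_{j,k}$, and $\Lambda=\Lambda_{V,J}$.*

*(E) If $a$ has margin $2j$, then $y=\mathrm{Entry}(V,J,a)$ satisfies $d(y,y)\le\delta_kh^2+(c-\theta)\Lambda(y)$.*

*(L) If $a$ has margin $2j+1$, then $y=\mathrm{Lookup}(V,J,a)$ satisfies $d(y,y)\le2\delta_kh^2+c\Lambda(y)$.*

*Proof.* We use induction on increasing $j$ and, for fixed $j$, on decreasing $k$.

**Deduction of (L) from (E).** Suppose $k\ge1$. Since $\|q\|\le\|p\|\le r_k$ and $\xi\le\gamma r_k$, each rounding error is at most $2\gamma r_k$. Hence every $a'$ has margin $2j$. By (9),
$$\Pi(p'-p)=\phi_{t_0},\qquad\text{where }\phi=\sum_l\beta_lv^l,\quad\sum_l\beta_l=0,\quad\|\beta\|_1\le2\gamma.$$
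Also by (9), the $k$ singular values of $M$ are at least $r_k$, so $\|q\|\le h+\xi^2\|p\|/r_k^2\le h+\xi$. For $k=0$ the same conclusions hold with $\phi=0$.

Put $\zeta=q'-q$. Then $\|\zeta\|\le\gamma h+2\xi$ by (8), and $h_{V,t_0}(a')\le h+\|\zeta\|$.

Let $y'=\mathrm{Entry}(V,J,a')$ and $e=y'-y$. The combination $e-\phi$ has initial value $\zeta$, so (4) gives
$$\begin{aligned}-d(e,e)&=-d(e-\phi,e-\phi)-2d(e,\phi)+d(\phi,\phi)\\&\le2\|\zeta\|^2-2d(e,\phi)+d(\phi,\phi).\end{aligned}$$
By (7),
$$|d(e,\phi)|\le\frac{2\gamma(\Lambda(y')+\Lambda(y))}{\eta^{k+1}},\qquad d(\phi,\phi)\le\frac{4\gamma^2\Lambda(y)}{\eta^{k+1}}.$$
We have $\mathbb E\Lambda(y')=\Lambda(y)$ and $\gamma/\eta^{k+1}\le\eta$. Substituting into (6) and applying (E), we obtain
$$\begin{aligned}d(y,y)&\le\mathbb E\big[\delta_k(h+\|\zeta\|)^2+2\|\zeta\|^2\big]+(c-\theta+9\eta)\Lambda(y)\\&\le2\delta_kh^2+17\xi^2+(c-\theta+9\eta)\Lambda(y).\end{aligned}$$
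Since $17\xi^2\le\eta\sigma\le\eta\Lambda(y)$, this proves (L).

**Proof of (E).** If $j=0$, then $d(y,y)=\sigma\le\Lambda(y)$. Let $j\ge1$.

All candidates start at $a$. By (4) and (6), the score of their mixture is at most their average score, which is at most the least score plus $\xi$. Since $\xi\le\theta\sigma$, it suffices to find one candidate with score at most $\delta_kh^2$.

Let $y$ now denote the path from step 1, and put $b=y_{t_*}$. By induction,
$$d_{J'}(y,y)\le2\delta_kh^2+(c-10\theta)\Lambda_{V,J'}(y).\tag{10}$$
Let $l\le k$ be the largest index such that $b$ has margin $2j-1$ for $V_l$ on $J''$. Put $z=z^l$. Applying (L) on $J''$ and adding (10) gives
$$d(z,z)\le2\delta_kh^2+2\delta_l\,h_{V_l,t_*}(b)^2+(c-10\theta)\Lambda(z).\tag{11}$$

*Case 1: $l<k$.* Put $\rho=\|b-v^{l+1}_{t_*}\|$. By the choice of $l$,
$$\rho>(1-(2j-1)\theta)r_{l+1}\ge0.9\,r_{l+1}.$$
The margin of $a$ then gives $h\le\|a-v^{l+1}_{t_0}\|\le(1-\theta)\rho$. Apply (5) to $y$ and $v^{l+1}$ on $J'$, and use (7) and (10):
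$$\theta\rho^2\le\delta_k\rho^2+\Lambda(z)+\Lambda(z)/(2\eta).$$
Thus $\rho^2\le2\Lambda(z)/(\theta\eta)$. By (9), $h_{V_l,t_*}(b)\le\rho+5r_{l+1}\le7\rho$. The two height terms in (11) therefore total at most $100\eta^2\rho^2\le\theta\Lambda(z)$, and $z$ has nonpositive score.

*Case 2: $l=k$.* Let $\alpha$ be the affine coordinates of the orthogonal projection of $a$ onto the hull of $V$ at time $t_0$. If $k\ge1$, this projection is within $r_k$ of $v^k_{t_0}$, so (9) gives $\|\alpha\|_1\le2$. For $k=0$ that bound is immediate.

Put $e=z-\sum_i\alpha_iv^i$, so that $\|e_{t_0}\|=h$. By (4), (7) and (10),
$$h_{V,t_*}(b)^2\le\|e_{t_*}\|^2\le h^2+\tfrac12d_{J'}(y,y)+\frac{4\Lambda(z)}{\eta^{k+1}}\le2h^2+\frac{5\Lambda(z)}{\eta^{k+1}}.$$
Hence (11) yields
$$d(z,z)\le6\delta_kh^2+(c-9\theta)\Lambda(z).$$
If $\delta_kh^2\le\theta\Lambda(z)$, then $z$ has nonpositive score. Otherwise,
$$\Lambda(z)<\delta_kh^2/\theta,\qquad d(z,z)\le3\delta_kh^2/\theta.\tag{12}$$
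In particular $h>0$. The hull of a regular frame of rank $n$ is all of $\mathbb R^n$, so $k<n$. We show that the candidate from step 3 works.

First we check that $V^+=(V,z)$ is regular with $r_{k+1}=h/4$. We have $h\le r_k$ if $k\ge1$. Also, $\sigma\le\Lambda(z)$ and (12) give $h/4\ge\sqrt\sigma\ge\sigma$. By (7) and (12), the dissipation between any two members of $V^+$, equal or not, is at most $\eta h^2/\theta\le h^2/1000$.

Let $\beta\in\mathbb R^{k+2}$ sum to zero, and put $\beta'_i=\beta_i+\beta_{k+1}\alpha_i$ for $i\le k$. Then $\beta'$ sums to zero, and
$$\sum_{i\le k}\beta_iv^i+\beta_{k+1}z=\sum_{i\le k}\beta'_iv^i+\beta_{k+1}e.$$
The two terms on the right are orthogonal at time $t_0$. Since $\|\beta\|_1\le\|\beta'\|_1+3|\beta_{k+1}|$, the squared norm at that time is at least
$$h^2\big(\|\beta'\|_1^2+\beta_{k+1}^2\big)\ge h^2\|\beta\|_1^2/10.$$
By (4), it changes by at most $h^2\|\beta\|_1^2/2000$ on any interval $[t_0,t]\subseteq J$. It therefore stays above $h^2\|\beta\|_1^2/16$. Likewise, $\|e_t\|^2\le h^2+9h^2/2000\le(5h/4)^2$. This proves (9) for $V^+$.

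For $V^+$, the point $a=z_{t_0}$ has height zero and margin $2j$. By induction, $w=\mathrm{Entry}(V^+,J,a)$ satisfies
$$d(w,w)\le(c-10\theta)\Lambda_{V^+,J}(w).$$
The paths $w$ and $z$ have the same starting point, so (5) gives $d(w,z)\le\frac12d(w,w)+\frac12d(z,z)$. The definition of the budget and (12) now give
$$\begin{aligned}\Lambda_{V^+,J}(w)&\le\Lambda(w)+\tfrac12\eta\,d(w,w)+2\eta\,d(z,z)+\eta\Lambda(z)\\&\le\Lambda(w)+\tfrac12\eta\,d(w,w)+7\eta\delta_kh^2/\theta.\end{aligned}$$
Consequently,
$$(1-\eta)\,d(w,w)\le(c-10\theta)\Lambda(w)+14\eta\delta_kh^2/\theta.$$
So $w$ has score at most $\delta_kh^2$, which completes the induction. ∎

### 4.4 Iteration and cost

For a given frame and block, every lookup uses the same table of entries, indexed by the grid values of $(p',q')$. Sharing these tables gives the following bound.

**Proposition 4.3.** *One call $\mathrm{Entry}((v),[0,N],x_0)$ can be carried out by an array program of complexity $(n\log(4N/\sigma))^{O(n^3)}$.*

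*Proof of Theorem 3.5.* Let $v$ be a relaxed path from $x_0$, and let $y=\mathrm{Entry}((v),[0,N],x_0)$. Proposition 4.2 with $k=h=0$, followed by (5), gives
$$d(y,y)\le2\sigma N+2\eta\big(d(v,v)+d(y,v)\big)\le2\sigma N+3\eta\,d(v,v)+\eta\,d(y,y).$$
Therefore
$$d(y,y)\le3\sigma N+\tfrac12d(v,v).\tag{13}$$

To obtain a first relaxed path, run the procedure with all stored data of $v$ set to zero, computing scores from (3). The output is a relaxed path from $x_0$, because that conclusion uses only $\|v_t\|\le2$.

Every relaxed path on $[0,N]$ has $d(y,y)\le17N$. After $\lceil\log(17/\sigma)\rceil$ further calls, (13) gives $d(y,y)\le7\sigma N$. Applying (5) to $y$ and the true trajectory on $[0,t]$, we get $\|y_t-x_t\|^2\le4\sigma N$. ∎

## 5 Comparison of architectures

For fixed $n$, $B$ and $L_g$, and a transition net of bounded size, the bounds compare as follows.

| Construction | Depth | Size |
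|---|---|---|
| General approximation (Hanson and Raginsky, 2019) | exponential in $m$ | exponential in $m$ |
| Unrolling (Miller and Hardt, 2019) | $O(m)$ | at least linear in $m$ |
| Uniform tables and a parallel scan | $\mathrm{polylog}(m/\varepsilon)$ | $\mathrm{poly}(m/\varepsilon)$ |
| Theorem 3.2, part 1 | $\mathrm{polylog}(m/\varepsilon)$ | $\mathrm{polylog}(m/\varepsilon)$ |

The first row applies to a larger class, since it needs no state-space realization. Theorem 3.2 does not need exponential forgetting. If $m^*_{\mathsf F}(\varepsilon)$ grows polynomially in $1/\varepsilon$, the TCN still has size $\mathrm{polylog}(1/\varepsilon)$.

Hanson and Raginsky derive approximately finite memory from incremental stability. This asks that two trajectories with the same input and initial distance $r$ be within $\beta(r,t)$ after $t$ steps. The Demidovich criterion gives $\beta(r,t)=\sqrt{\kappa(P)}\,(1-1/\tau)^tr$, where $\kappa(P)$ is the condition number. Our size bound remains polylogarithmic when $\kappa(P)$ is polynomial in $\tau$. One might therefore expect a bound of this form on $\beta$ to suffice, but for black-box simulation it does not.

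**Proposition 5.1.** *For each integer $\tau\ge2$, there is a family of Lipschitz systems (1) on $\mathbb R^2$, with $R=\tau$, readout equal to the first coordinate, and*
$$\beta(r,t)=O(\tau^4)\,(1-1/\tau)^t\,r,$$
*with the following property. Suppose a dilated TCN, clocked or not, consists of parts that are fixed across the family and of exact copies of $f$. If it approximates every member of the family with error less than $1/4$, then it contains at least $\tau$ copies of $f$.*

Theorem 3.2 has two limitations. The exponent $O(n^3)$ makes it an asymptotic statement about long memory, not a practical method for large state dimension. Also, we do not know whether size $Z$ can be attained on an infinite horizon without a clock.

## References

- S. Bai, J. Z. Kolter, and V. Koltun. An empirical evaluation of generic convolutional and recurrent networks for sequence modeling. arXiv:1803.01271, 2018.
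- G. E. Blelloch. Prefix sums and their applications. Technical Report CMU-CS-90-190, 1990.
- H. Brezis and I. Ekeland. Un principe variationnel associé à certaines équations paraboliques. *C. R. Acad. Sci. Paris*, 282, 1976.
- F. Danieli et al. DeepPCR: Parallelizing sequential operations in neural networks. *NeurIPS*, 2023.
- S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 20, 1988.
- W. G. Gardner. Efficient convolution without input-output delay. *J. Audio Eng. Soc.*, 43, 1995.
- X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. Linderman. Predictability enables parallelization of nonlinear state space models. *NeurIPS*, 2025.
- J. Hanson and M. Raginsky. Universal approximation of input-output maps by temporal convolutional nets. *NeurIPS*, 2019.
- H. Jiang, Z. Li, and Q. Li. Approximation theory of convolutional architectures for time series modelling. *ICML*, 2021.
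- M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22, 1934.
- Y. H. Lim, Q. Zhu, J. Selfridge, and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
- Z. Lu et al. Towards a modern theory of time parallelization for nonlinear ODEs. arXiv:2612.35749, 2026.
- W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
- J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019.
- J. Nievergelt. Parallel methods for integrating ordinary differential equations. *Comm. ACM*, 7, 1964.
- A. van den Oord et al. WaveNet: A generative model for raw audio. arXiv:1609.03499, 2016.
- I. W. Sandberg. Structure theorems for nonlinear systems. *Multidim. Syst. Signal Process.*, 2, 1991.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

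## A Omitted proofs

### Proof of Proposition 4.3

A table has
$$G=\big(O(\gamma^{-1}\log(4n/\sigma))\big)^{2n}=(n\log(4N/\sigma))^{O(n^2)}$$
entries. When a frame is created on a block $I$, we build its tables on all proper dyadic subblocks of $I$, in order of increasing length. We then execute its single Entry call on $I$. Blocks of equal length are processed simultaneously, and the $G$ entries of a table are processed one after another.

The tables for shorter frames needed in step 2 already exist. Indeed, $V_{l+1}$ was created by an Entry call for $V_l$ on a block containing $J$, after the tables of $V_l$ on all proper subblocks of that block had been built.

Fix a processor. It takes part in at most $(L+1)G$ Entry calls for each frame, and each call creates at most one frame of the next rank. It therefore takes part in at most $(n+1)((L+1)G)^{n+1}$ calls in all. Their order depends only on $n$, $L$ and $\sigma$.

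A sum or a broadcast within dyadic blocks takes $O(L+1)$ instructions. The interpolation weights are products of piecewise linear hat functions. Gaussian elimination computes $\Pi$ with pivots at least $\xi^2$, and the normalizing sum in step 4 is at least $\xi$. Apart from its recursive work, each call thus takes $G\cdot\mathrm{poly}(n,L)$ instructions of the permitted kinds. The total is $(n\log(4N/\sigma))^{O(n^3)}$.

It remains to bound the registers. The program also computes entries that the recursion of Section 4.2 never reaches with positive weight, and their starting points may have norm greater than $2$. In every lookup, clip the coordinates of $p$ and $q$ to $[-4,4]$. This does not affect the calls that are reached, and it makes every set of interpolation weights a probability vector.

All stored positions are then convex combinations of query points or of oracle answers. Each new starting point lies within $O(\sqrt n)$ of an existing position. So if $S$ is the number of instructions, all positions are $O(S\sqrt n)$, and all registers are $(nNS/\xi)^{O(n)}$. Enlarging the implied constant in the bound on $S$ gives the stated complexity. ∎

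### Proof of Proposition 3.6

**Arithmetic.** Consider a program from Theorem 3.5, with complexity $S\ge\log(16n/\sigma)$. We represent signed values as differences of two ReLU channels. Sums, maxima and clipping are then exact. So is selection between two bounded values by a binary digit.

Multiplication on $[-1,1]^2$ can be approximated within $\epsilon\in(0,1/2)$ by a ReLU net of size $O(\log(1/\epsilon))$ (Yarotsky, 2017, Proposition 3). Reciprocals reduce to multiplication through
$$1/x=\prod_{i\ge0}\big(1+(1-x)^{2^i}\big),\qquad 0<x\le1,$$
where truncation after $I$ factors has relative error $(1-x)^{2^I}$. After rescaling, each arithmetic instruction can be computed within $2^{-C_1S^2}$ on $[-2^{S+1},2^{S+1}]$ by a net of size $S^{O(1)}$, for any fixed $C_1$.

Use the given transition net for the oracle. Compare the resulting computation with the exact program fed the same oracle answers. Each arithmetic instruction is $2^{O(S)}$-Lipschitz on the range above. For large $C_1$, induction on the instructions shows that corresponding registers differ by at most $2^{-S}$. In the same induction, each answer to an exact query with $\|x\|\le2$ is within $\sigma/16+\sqrt n\,2^{-S}\le\sigma/8$ of $f_t(x)$, so the answers are $\sigma$-accurate. The net therefore computes the states within $3\sqrt{\sigma N}$.

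Choose $j_1$ with $m\le2^{j_1}<2m$. For the window net, lay out $2^{j_1}$ processors side by side and start from $0$. The last $m$ processors use the inputs $u_{t-m},\dots,u_{t-1}$, and the earlier ones use clipping to $\mathbb K$ as their map. Clip the final state. This gives the stated depth and width.

**Jobs.** Processors communicate in both directions, so the dilated TCN needs a causal schedule. As in zero-delay convolution (Gardner, 1995), we process older inputs in longer blocks.

Append to each program a broadcast of its clipped final state. Let $K=2^{j_0}$ be the least power of two exceeding the number of instructions in all these programs with $N\le2^{j_1+2}$. If $j_1\le j_0$, unroll the last $m\le K$ steps. Assume now that $j_1>j_0$.

For $j_0\le j\le j_1$, job $(j,i)$ estimates the state at time $i2^j$. It starts at time $(\lfloor i/2\rfloor-1)2^{j+1}$ from the result of its *parent* $(j+1,\lfloor i/2\rfloor-1)$, or from $0$ if $j=j_1$. It thus covers $2\cdot2^j$ or $3\cdot2^j$ steps, according to the parity of $i$. We give it $4\cdot2^j$ processors, for the times $(i-4)2^j,\dots,i2^j-1$. Those before the starting time use clipping as their map. Jobs with $i<0$ have result $0$, which is exact.

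**Layout.** Job $(j,i)$ occupies the time positions $[i2^j,(i+1)2^j)$, where the parity of $i$ is clock digit $j$. Divide these positions into $K$ slots of length $\ell=2^j/K$, and pad the program to $K-1$ instructions. Each level $j$ and each instruction gets its own layers, with higher levels first.

Write a processor index as $a\ell+o$, with $0\le a<4K$ and $0\le o<\ell$. After instruction $\nu$, its registers are held in channel group $a$, at offset $o$ of slot $\nu$. Every transfer now has a positive lag:

- In slot $0$, group $a$ reads its input at lag $4\cdot2^j-a\ell$.
- In slot $0$, the parent's result is read at lag $\ell$ for even $i$, and at lag $\ell+2^j$ for odd $i$. These positions lie in the parent's last slot. If the parent has negative index, zero padding supplies its result.
- A processor reads its own previous registers at lag $\ell$.
- An exchange across a digit of $a$ reads another channel group at lag $\ell$.
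- An exchange across digit $e$ of $o$ reads at lag $\ell\pm2^e$, with the sign selected by clock digit $e$.

Values that these layers produce outside the designated slots are never used.

**Output.** At time $t$, the result of job $(j_0,\lfloor t/K\rfloor-1)$ is available at a lag between $1$ and $K$, which the clock determines. Fewer than $2K$ steps remain. We unroll $2K$ copies of the transition net and use the clock to skip the unneeded ones.

The chain of parents starts from $0$ at a time $t-m'$, where
$$m\le2\cdot2^{j_1}\le m'\le2K+\sum_{j=j_0}^{j_1}3\cdot2^j\le12m.$$
By nonexpansiveness, the errors along the chain add up to at most
$$\sum_{j\le j_1}3\sqrt{4\sigma2^j}+O(K\sigma)=O(m\sqrt\sigma).$$
The net has size $s\cdot\mathrm{poly}(n,K,S,j_1)$ and uses clock digits $0,\dots,j_1$. ∎

### Proof of Proposition 5.1

We embed the standard pointer-chasing problem. Put $D=6\tau^2$ and $\lambda=1-1/\tau$. For $a\in\mathbb Z_D$, let $e_a$ be the unit vector at angle $2\pi a/D$, and define
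$$\psi_a(x)=\min\left\{1,\ \frac{\big(\langle x,e_a\rangle-\max_{a'\ne a}\langle x,e_{a'}\rangle\big)_+}{1-\cos(2\pi/D)}\right\}.$$
At most one coordinate of $\psi(x)$ is nonzero, and $\psi_a(re_a)=r$ for $0\le r\le1$. Also, $\|\psi(x)-\psi(x')\|_1\le O(D^2)\|x-x'\|$.

Let $\chi(u)=(1-2|u|)_+$. For arbitrary maps $\pi_1,\dots,\pi_\tau:\mathbb Z_D\to\mathbb Z_D$, set
$$f(x,u)=\chi(u+1)e_0+\lambda\sum_{i=1}^{\tau}\chi(u-i)\sum_a\psi_a(x)e_{\pi_i(a)}.$$
For each $u$, both $\|f(x,u)-f(x',u)\|$ and $\|\psi(f(x,u))-\psi(f(x',u))\|_1$ are at most $\lambda\|\psi(x)-\psi(x')\|_1$. This gives the stated $\beta$.

The input $(-1,1,2,\dots,\tau)$ produces
$$x_{\tau+1}=\lambda^\tau e_{\pi_\tau\circ\dots\circ\pi_1(0)}.$$
A TCN with at most $\tau-1$ copies of $f$ computes its output at time $\tau+1$ using at most $2\tau^2$ evaluations of $f$, in at most $\tau-1$ adaptive rounds. Each evaluation depends on at most one value $\pi_i(a)$.

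In each round, assign to every newly requested $\pi_i(a)$ a nonzero index that has not appeared in any answer or request so far, including the requests of that round. The determined part of the chain $0,\pi_1(0),\pi_2(\pi_1(0)),\dots$ then grows by at most one step per round.

Since $D\ge4\tau^2+\tau+1$, we can finish the chain through unused indices and choose its last value to be either $0$ or $D/2$. The TCN gives the same output in both cases. The true outputs are $\pm\lambda^\tau$, and $\lambda^\tau\ge1/4$, so one of the two errors is at least $1/4$. ∎
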